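\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Convergence Proof for Robust Bayesian Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Han, He and Liu for Bayesian dynamic programming with inner and outer coherent risk measures. Their theorem bounds the limiting error by $\theta/(1-\gamma)$ as the number of stages and the Monte Carlo sample size grow, where $\theta$ is the stopping tolerance and $\gamma$ is the discount factor. We compare each sampled Bellman operator directly with the true one, at the true optimal value only. This removes the need for a consistency theorem for the estimator, and with it the optimal transport and weak convergence arguments. Under the same hypotheses, the proof shows that the error tends to zero almost surely, for every tolerance and uniformly in the sample size. We also prove their consistency theorem separately, from Jensen's inequality and the law of large numbers on a fixed finite partition.

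\medskip
\noindent\textbf{Keywords}: risk-sensitive reinforcement learning, Bayesian dynamic programming, coherent risk measures, posterior concentration, value iteration.
\end{abstract}

\section{Introduction}

A reinforcement learning agent faces two kinds of uncertainty: the next state is random, and its distribution is unknown. \citet{han2025} assign a coherent risk measure to each kind and call the resulting model a risk-sensitive robust Markov decision process (RSRMDP). Their Bayesian dynamic programming (Bayesian DP) algorithm works in stages. At stage $u$ it collects transitions, updates a posterior on the transition kernel, and runs value iteration to tolerance $\theta$, with a Bellman operator built from $N$ posterior samples. Write $\hat V_{u,N}$ for the output and $V^*$ for the optimal value in the training environment. Their main guarantee (Theorem 4 there) is
\begin{equation}\label{eq:target}
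\limsup_{u\to\infty,\,N\to\infty}\|\hat V_{u,N}-V^*\|_\infty\le\frac{\theta}{1-\gamma}\qquad\text{almost surely.}
\end{equation}

The original proof passes through the fixed points of the sampled operator and of the exact posterior operator. To compare them, it shows that the sampled operator is strongly consistent (Theorem 3 there). That step uses Laguerre tessellations from semi-discrete optimal transport, a lemma on the diameters of their cells, and weak convergence of risk envelopes. Convergence of the posterior is then obtained from a recurrence argument and Laplace's method.

The case $N=1$ suggests a shorter route. With one sample the outer risk measure plays no role, and the algorithm applies the Bellman operator of the sampled kernel. If that kernel is near the true one, the step still contracts the distance to $V^*$, up to a small error. The same is true of a batch of any size in which most kernels are near the true one. It is therefore enough to show that eventually all batches in use are of this kind.

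We make three contributions. First, we prove \eqref{eq:target} along this route, with no intermediate fixed point and no consistency result for the estimator. Second, the same proof gives the stronger conclusion $\sup_N\|\hat V_{u,N}-V^*\|_\infty\to0$ (Theorem \ref{thm:main}). Third, since consistency of the estimator matters at finite stages, we give it an elementary proof of its own (Theorem \ref{thm:est}). No result of \citet{han2025} is assumed. Their complexity bounds for Dirichlet posteriors and CVaR are a separate matter, which we do not treat.

\subsection{Literature}

Dynamic programming with Markov risk measures goes back to \citet{rusz2010}, and planning with posterior samples to \citet{strens2000}. The work closest to our argument is \citet{wang2023}. They observe that a concentrated posterior makes small samples adequate, and they use this in a Q-learning algorithm with a Dirichlet prior, VaR or CVaR as outer risk measure, and vanishing step sizes. We take that observation as our starting point. Consistency of exactly computed Bayesian value functions is studied by \citet{shapiro2023} and \citet{milz2026}, and iteration of sampled Bellman operators by \citet{haskell2016}. Our error recursion is the usual one for approximate value iteration \citep{bertsekas1996}. Our posterior bound follows the classical scheme of estimating the numerator and denominator of Bayes' formula separately \citep{schwartz1965}. Centring at the empirical frequencies is as in \citet{diaconis1990}.

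Strong consistency of plug-in estimators of law-invariant risk measures is known in great generality; see \citet{shapiro2013} and \citet[Theorem 2.6]{ksz2014}. That theory offers another route to Theorem \ref{thm:est}, once the estimator is identified as a plug-in estimator and uniformity in the value function is supplied. More recently, \citet{li2026} gives sample complexity bounds for $\phi$-divergence envelopes, and \citet{kania2026} shows that uniform estimability is governed by the risk of a rare Bernoulli loss. The latter quantity is the one we bound in Lemma \ref{lem:step}. From Proposition 2 of \citet{han2025} we keep two devices: viewing sample weights as a step function, and averaging a density over cells by Jensen's inequality. Our cells, however, never depend on the sample points.

\section{Preliminaries and Problem Formulation}

\paragraph{The MDP.}
The state space $\cS$ and the action space $\cA$ are finite, with $|\cS|\ge2$ to avoid a trivial case. The cost satisfies $|c(s,a,s')|\le\bar C$, the discount factor is $\gamma\in(0,1)$, and $R_0=\bar C/(1-\gamma)$. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^{\cS}$.

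\paragraph{Transition Kernels.}
Let $\mathscr M$ be the simplex of distributions on $\cS$. On the set $\sP=\mathscr M^{\cS\times\cA}$ of kernels we use the metric
\[
d(p,q)=\max_{s,a}\|p(\cdot|s,a)-q(\cdot|s,a)\|_1\le2 .
\]
The true kernel $\bar q\in\sP$ may have zero entries. The prior $\chi_0$ has a positive density with respect to Lebesgue measure on $\sP$. This density need not be bounded or continuous.

\paragraph{Inner and Outer Risk Measures.}
For each $m\in\mathscr M$, the inner risk measure $\sigma(\cdot,m)$ is coherent on $\mathbb R^{\cS}$. We use only that it is monotone, that $\sigma(0,m)=0$, and that $\sigma(v+x,m)=\sigma(v,m)+x$ for constants $x$. The next two conditions are Assumptions 1 and 3 of \citet{han2025}. Their Assumption 2 serves to compute $\sigma$ and is not needed here.

\begin{assumption}\label{ass:inner}
There is $B_\sigma>0$ such that $|\sigma(v,m)-\sigma(v,m')|\le B_\sigma\|m-m'\|_1$ whenever $\|v\|\le R_0$.
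\end{assumption}

\begin{assumption}\label{ass:outer}
Fix conjugate exponents $r,r'\in(1,\infty)$ and finite families $\mathcal W,\mathcal G$ of convex functions on $[0,\infty)$. For each probability measure $P$ on $\sP$, the outer risk measure $\beta_P$ is real-valued on $L^r(P)$ and is given by
\[
\beta_P(X)=\sup_{\mu\in\cV(P)}\int\mu X\dd P .
\]
Here $\cV(P)$ consists of the nonnegative $\mu\in L^{r'}(P)$ such that
\[
\int\mu\dd P=1,\qquad w(\mu)\le0\quad(w\in\mathcal W),\qquad\int g(\mu)\dd P\le0\quad(g\in\mathcal G).
\]
\end{assumption}

Jensen's inequality, applied to any member of $\cV(P)$, gives
\begin{equation}\label{eq:one}
w(1)\le0\quad(w\in\mathcal W),\qquad g(1)\le0\quad(g\in\mathcal G).
\end{equation}
In particular, it is immaterial whether the pointwise constraints hold everywhere or almost everywhere, since $\mu$ can be set to $1$ on a null set.

\section{Theoretical Results for RSRMDP}

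\subsection{Bellman Equation}

For a probability measure $P$ on $\sP$, define
\[
H_{s,a}(V,p)=\sigma\big(c(s,a,\cdot)+\gamma V,\ p(\cdot|s,a)\big),\qquad
\cJ_PV(s)=\min_{a}\beta_P\big(H_{s,a}(V,\cdot)\big).
\]
Since $\bar C+\gamma R_0=R_0$, Assumption \ref{ass:inner} gives
\begin{equation}\label{eq:lip}
|H_{s,a}(V,p)-H_{s,a}(V,q)|\le B_\sigma\,d(p,q)\qquad\text{if }\|V\|\le R_0 .
\end{equation}

\begin{lemma}\label{lem:contract}
For every $P$ we have $\|\cJ_PV-\cJ_PW\|\le\gamma\|V-W\|$ and $\|\cJ_PV\|\le\bar C+\gamma\|V\|$.
\end{lemma}

Taking $P=\delta_{\bar q}$, we see that the equation
\begin{equation}\label{eq:bellman}
V^*(s)=\min_aH_{s,a}(V^*,\bar q)
\end{equation}
has a unique solution, and that $\|V^*\|\le R_0$. This is the function denoted by $V^*_{\delta_{\bar q}}$ in \citet{han2025}. It is the optimal nested risk in the training environment. Indeed, the value of a policy $\pi$ is the limit of the iterates of the monotone contraction $V\mapsto\big(\sum_a\pi(a|s)H_{s,a}(V,\bar q)\big)_s$. This map sends $V^*$ to a function that is at least $V^*$, with equality when $\pi$ is greedy.

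\subsection{Error Analysis for a Batch}

A \emph{batch} is a list $p_1,\dots,p_N\in\sP$, and its empirical measure is $\frac1N\sum_i\delta_{p_i}$. For $\eta>0$, let
\[
F_\eta=\{p\in\sP:d(p,\bar q)>\eta\}.
\]
We call a batch \emph{$\eta$-good} if at most $\eta N$ of its points lie in $F_\eta$. The next lemma is deterministic and takes the place of estimator consistency.

\begin{lemma}\label{lem:step}
There is a constant $M$ such that, if $P$ is the empirical measure of an $\eta$-good batch of any size, then for every $V$,
\[
\|\cJ_PV-V^*\|\le\gamma\|V-V^*\|+\omega(\eta),\qquad\text{where }\ \omega(\eta)=B_\sigma\big(\eta+2M\eta^{1/r}\big).
\]
\end{lemma}

\section{Bayesian Dynamic Programming}

We now describe the algorithm of \citet{han2025}. Fix a tolerance $\theta>0$, a sample size $N$, and an arbitrary initial state, policy and value $\hat V_0$. (If the initialization is random, we condition on it.) Stage $u=1,2,\dots$ has four steps.
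\begin{itemize}
\item[(1)] Extend the trajectory $S_0,A_0,S_1,\dots$ by following the current policy under $\bar q$ for a finite number $\Delta_u\ge1$ of steps. This number may be chosen adaptively.
\item[(2)] With $t=\Delta_1+\dots+\Delta_u$, form the posterior
\[
\chi_u(\mathrm dp)\propto L_t(p)\,\chi_0(\mathrm dp),\qquad L_t(p)=\prod_{j<t}p(S_{j+1}|S_j,A_j).
\]
\item[(3)] Let $V^0$ be the output of the previous stage. Compute $V^k=\cJ_{P_k}V^{k-1}$, where $P_k$ is the empirical measure of $N$ independent draws from $\chi_u$. Output $V^k$ at the first $k\ge1$ with $\|V^k-V^{k-1}\|<\theta$.
\item[(4)] Adopt the policy that takes a uniformly random action with probability $\varepsilon_u$, and otherwise takes a minimizing action from the last iteration.
\end{itemize}
In step (3), the batch may be drawn afresh for each $k$, as in their pseudocode, or once per stage, as in their proof. We cover both versions. We regard the batches as drawn for all $k\ge1$, whether or not they are used.

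\subsection{Estimator for Bellman Operator}

If $\hat\chi_N$ is the empirical measure of $p_1,\dots,p_N$, then $\beta_{\hat\chi_N}(H_{s,a}(V,\cdot))$ is the value of a convex program in the weights $\mu(p_1),\dots,\mu(p_N)$. It is the outer program of Algorithm 2 in \citet{han2025}, written as a maximization. The following statement is thus their Theorem 3, without the requirement that $\chi$ have a density. It is not used in the convergence analysis.

\begin{theorem}[Consistency of the estimator]\label{thm:est}
Let Assumptions \ref{ass:inner} and \ref{ass:outer} hold, and let $p_1,p_2,\dots$ be independent draws from a probability measure $\chi$ on $\sP$. Then, almost surely,
\[
\lim_{N\to\infty}\ \sup_{\|V\|\le R_0}\ \max_{s,a}\big|\beta_{\hat\chi_N}(H_{s,a}(V,\cdot))-\beta_\chi(H_{s,a}(V,\cdot))\big|=0 .
\]
\end{theorem}

\subsection{Convergence Analysis}

We first apply Lemma \ref{lem:step} to a whole stage.

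\begin{lemma}[One stage]\label{lem:stage}
Step (3) terminates almost surely. Moreover, there are constants $\eta_0>0$ and $K$, independent of $u$ and $N$, with the following property. If $\eta\le\eta_0$ and the first $K$ batches of a stage are $\eta$-good, then its output $V^k$ satisfies
\[
\|V^k-V^*\|\le\gamma\|V^0-V^*\|+\frac{\omega(\eta)}{1-\gamma}.
\]
\end{lemma}

To obtain good batches, the agent must explore. The next condition combines Assumption 4 of \citet{han2025} with the hypothesis of their Lemma 3, on which their proof of \eqref{eq:target} rests.

\begin{assumption}\label{ass:explore}
The directed graph on $\cS$ that has an edge $s\to s'$ whenever $\bar q(s'|s,a)>0$ for some $a$ is strongly connected. The exploration schedule satisfies $\inf_u\varepsilon_u>0$.
\end{assumption}

\begin{lemma}[Concentration of the posterior]\label{lem:post}
Under Assumption \ref{ass:explore}, for each $\eta>0$ there is a deterministic $\lambda>0$ such that, almost surely, $\chi_u(F_\eta)\le e^{-\lambda u}$ for all large $u$.
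\end{lemma}

The joint limit in \eqref{eq:target} requires all sample sizes to be considered together. As in the original proof, the posteriors $\chi_u$ stay fixed while $N$ varies. Thus at stage $u$ we carry out step (3) for every $N$ and call the output $\hat V_{u,N}$, with $\hat V_{0,N}=\hat V_0$. Each computation may start from any output $\hat V_{u-1,N'}$ of the previous stage, and step (4) may use any one of the computations. Batches of different sizes may depend on each other arbitrarily. This setting includes a run with a fixed $N$ and a run with any schedule $N_1,N_2,\dots$ of sample sizes.

\begin{theorem}[Convergence of Bayesian DP]\label{thm:main}
Under Assumptions \ref{ass:inner}--\ref{ass:explore}, for every $\theta>0$,
\[
\lim_{u\to\infty}\ \sup_{N\ge1}\|\hat V_{u,N}-V^*\|=0\qquad\text{almost surely.}
\]
In particular, \eqref{eq:target} holds.
\end{theorem}

The tolerance disappears from the limit because every stage performs at least one iteration and starts where the previous stage ended. The contraction factors therefore accumulate across stages. A remark after the proof treats the variant in which each sample size generates its own trajectory.

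\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:contract}]
Each of $\sigma(\cdot,m)$, $\beta_P$ and $\min_a$ is monotone, vanishes at $0$, and commutes with adding constants. Each is therefore $1$-Lipschitz for the supremum norm and bounded in absolute value by that norm. Both claims follow by composition.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
For $X\in L^r(\chi_0)$ and $\mu\in\cV(\chi_0)$ we have $|\int\mu X\dd\chi_0|\le\beta_{\chi_0}(|X|)<\infty$. By the uniform boundedness principle,
\[
M:=\sup_{\mu\in\cV(\chi_0)}\|\mu\|_{L^{r'}(\chi_0)}<\infty .
\]
Now let $\mu\in\cV(P)$. Since $\chi_0$ has a density, $\sP$ can be cut into Borel sets $D_1,\dots,D_N$ of prior mass $1/N$; any such sets will do. The step function $\sum_i\mu(p_i)\mathbf 1_{D_i}$ has the same law under $\chi_0$ as $\mu$ has under $P$. It therefore lies in $\cV(\chi_0)$, and so $\|\mu\|_{L^{r'}(P)}\le M$. By \eqref{eq:lip}, H\"older's inequality and $P(F_\eta)\le\eta$,
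\[
\Big|\int\mu\,H_{s,a}(V^*,\cdot)\dd P-H_{s,a}(V^*,\bar q)\Big|
\le B_\sigma\Big(\eta+2\int_{F_\eta}\mu\dd P\Big)\le\omega(\eta).
\]
Taking the supremum over $\mu$ and the minimum over $a$, and using \eqref{eq:bellman}, we get $\|\cJ_PV^*-V^*\|\le\omega(\eta)$. Lemma \ref{lem:contract} and the triangle inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Fix $\eta\in(0,1)$ and a finite partition of $\sP$ into nonempty Borel cells $C_j$ of diameter at most $\eta$. Let $\|V\|\le R_0$ and put $X=H_{s,a}(V,\cdot)+R_0$, so that $0\le X\le2R_0$. We claim that, for probability measures $P$ and $Q$,
\begin{equation}\label{eq:compare}
Q(C_j)\ge(1-\eta)P(C_j)\ \text{ for all }j\quad\Longrightarrow\quad\beta_Q(X)\ge\beta_P(X)-(B_\sigma+2R_0)\eta .
\end{equation}

Put $b_j=Q(C_j)-(1-\eta)P(C_j)\ge0$, so that $\sum_jb_j=\eta$. Given $\mu\in\cV(P)$, let $\nu$ take on $C_j$ the constant value $\nu_j$ defined by
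\[
Q(C_j)\,\nu_j=(1-\eta)\int_{C_j}\mu\dd P+b_j .
\]
If $Q(C_j)=0$, both sides vanish and we take $\nu_j=1$. Then $\nu\ge0$ and $\int\nu\dd Q=1$. Each $\nu_j$ is a weighted average of values of $\mu$ and the number $1$. So for convex $\varphi$, Jensen's inequality gives
\[
Q(C_j)\,\varphi(\nu_j)\le(1-\eta)\int_{C_j}\varphi(\mu)\dd P+b_j\,\varphi(1).
\]
Use this on each cell for $\varphi\in\mathcal W$, and sum it over the cells for $\varphi\in\mathcal G$. In view of \eqref{eq:one}, we obtain $\nu\in\cV(Q)$. With $x_j=\inf_{C_j}X\ge0$, inequality \eqref{eq:lip} yields
\[
\beta_Q(X)\ge\sum_jx_j\,Q(C_j)\,\nu_j\ge(1-\eta)\sum_jx_j\int_{C_j}\mu\dd P\ge(1-\eta)\Big(\int\mu X\dd P-B_\sigma\eta\Big).
\]
The supremum over $\mu$ gives \eqref{eq:compare}, because $\beta_P(X)\le2R_0$.

Almost surely $\hat\chi_N(C_j)\to\chi(C_j)$ for each $j$, and no sample falls in a $\chi$-null cell. Hence, for all large $N$, the hypothesis of \eqref{eq:compare} holds both for $(P,Q)=(\chi,\hat\chi_N)$ and for $(P,Q)=(\hat\chi_N,\chi)$. That hypothesis does not involve $V$, $s$ or $a$. The supremum in the theorem is therefore at most $(B_\sigma+2R_0)\eta$ for all large $N$. Let $\eta\to0$ along a sequence.
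\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stage}]
By Lemma \ref{lem:contract}, all iterates in all stages have norm at most $R=\max\{\|\hat V_0\|,R_0\}$. Choose $K\ge2$ and $\eta_0>0$ so that $2R\gamma^{K-1}$ and $\omega(\eta_0)/(1-\gamma)$ are both less than $\theta/4$. Let $\eta\le\eta_0$. By Lemma \ref{lem:step}, $j$ consecutive iterations with $\eta$-good batches take an iterate $W$ to within
\begin{equation}\label{eq:run}
\gamma^j\|W-V^*\|+\frac{\omega(\eta)}{1-\gamma}
\end{equation}
of $V^*$. This is less than $\theta/2$ for $j=K-1$ and for $j=K$, so $K$ consecutive good batches force a stop. If they are the first $K$ batches, the stop occurs at some $k\in\{1,\dots,K\}$, and \eqref{eq:run} with $W=V^0$ and $j=k$ gives the stated bound.

It remains to check termination in general. If one batch is reused, this follows from Lemma \ref{lem:contract}. Fresh batches are independent and identically distributed given $\chi_u$. Each is $\eta_0$-good with positive probability, since the density of $\chi_u$ is positive almost everywhere. So $K$ consecutive good batches occur almost surely.
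\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:post}]
We use two standard facts. A martingale with bounded increments is almost surely $o(t)$ \citep{azuma1967}. Relative entropy satisfies Pinsker's inequality $\mathrm{KL}(m\|m')\ge\frac12\|m-m'\|_1^2$ \citep{cover2006}.

Let $n_t(s)$, $n_t(s,a)$ and $n_t(s,a,s')$ count the times $j<t$ at which $S_j$, $(S_j,A_j)$ and $(S_j,A_j,S_{j+1})$ take the indicated values. After the first stage, each action has conditional probability at least $\varepsilon:=\inf_u\varepsilon_u/|\cA|$ given the past, including all Monte Carlo draws made so far. Subtracting conditional expectations from the indicators gives martingales with bounded increments. Thus, almost surely,
\begin{equation}\label{eq:counts}
n_t(s,a)\ge\varepsilon\,n_t(s)-o(t),\qquad n_t(s,a,s')=\bar q(s'|s,a)\,n_t(s,a)+o(t).
\end{equation}
Also, almost surely no transition of $\bar q$-probability zero occurs. The rest of the proof is deterministic.

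Let $q_0$ be the smallest positive entry of $\bar q$. Whenever $\bar q(s'|s,a)>0$, \eqref{eq:counts} gives
\[
n_t(s')\ge n_t(s,a,s')-1\ge\varepsilon q_0\,n_t(s)-o(t).
\]
At each time $t$ some state has $n_t(s)\ge t/|\cS|$, and every state can be reached from it along fewer than $|\cS|$ edges. Hence, for all large $t$,
\[
\min_{s,a}n_t(s,a)\ge\kappa t,\qquad\kappa:=\frac{(\varepsilon q_0)^{|\cS|}}{2|\cS|}.
\]
By \eqref{eq:counts} again, the empirical kernel $\hat q_t(s'|s,a)=n_t(s,a,s')/n_t(s,a)$ converges to $\bar q$.

Put $\lambda=\kappa\eta^2/32$. For all large $t$ we have $d(\hat q_t,\bar q)\le\eta/2$. We also have $\bar q\ge e^{-\lambda}\hat q_t$ entrywise for all large $t$, since $\hat q_t$ vanishes wherever $\bar q$ does. For $p\in F_\eta$, some row of $p$ is then at $\ell^1$-distance at least $\eta/2$ from that of $\hat q_t$, so Pinsker's inequality gives
\[
\frac{L_t(p)}{L_t(\hat q_t)}=\exp\Big(-\sum_{s,a}n_t(s,a)\,\mathrm{KL}\big(\hat q_t(\cdot|s,a)\,\big\|\,p(\cdot|s,a)\big)\Big)\le e^{-\kappa\eta^2t/8}=e^{-4\lambda t}.
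\]
On the other hand, the set $U=e^{-\lambda}\bar q+(1-e^{-\lambda})\sP$ is a scaled copy of $\sP$ inside $\sP$, so $\chi_0(U)>0$. Every $p\in U$ satisfies $p\ge e^{-\lambda}\bar q\ge e^{-2\lambda}\hat q_t$, and hence $L_t(p)\ge e^{-2\lambda t}L_t(\hat q_t)$. Therefore
\[
\frac{\int_{F_\eta}L_t\dd\chi_0}{\int_{\sP}L_t\dd\chi_0}\le\frac{e^{-2\lambda t}}{\chi_0(U)}\le e^{-\lambda t}
\]
for all large $t$. At $t=\Delta_1+\dots+\Delta_u\ge u$, the left side is $\chi_u(F_\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $K$ and $\eta_0$ from Lemma \ref{lem:stage}. Fix $\eta\le\eta_0$ and take $\lambda$ from Lemma \ref{lem:post}. Let $B_{u,N,k}$ be the event that $\chi_u(F_\eta)\le e^{-\lambda u}$ but the $k$th batch of size $N$ at stage $u$ is not $\eta$-good. On this event there is a set of more than $\eta N$ indices whose points all lie in $F_\eta$. Conditioning on $\chi_u$ and summing over the at most $2^N$ such sets, we get
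\[
\mathbb P(B_{u,N,k})\le\big(2e^{-\lambda\eta u}\big)^N .
\]
For large $u$, the sum over $N\ge1$ and $k\le K$ is at most $4Ke^{-\lambda\eta u}$, which is summable in $u$. By the Borel--Cantelli lemma and Lemma \ref{lem:post}, there is almost surely a stage after which the first $K$ batches of every size are $\eta$-good in every stage.

Let $E_u=\sup_N\|\hat V_{u,N}-V^*\|$, which is at most $2R$. Lemma \ref{lem:stage} now gives
\[
E_u\le\gamma E_{u-1}+\frac{\omega(\eta)}{1-\gamma}\qquad\text{for all large }u.
\]
Thus $\limsup_uE_u\le\omega(\eta)/(1-\gamma)^2$ almost surely. Let $\eta\to0$ along a sequence.
\end{proof}

\paragraph{Remark (separate trajectories).}
Suppose that each $N$ has its own run of the algorithm. Theorem \ref{thm:main} applies to each run, so almost surely all runs converge to $V^*$. An almost sure joint limit in $(u,N)$ then refers to a coupling of the runs, which \citet{han2025} do not specify. The convergence is uniform in $N$ under the natural coupling by common random numbers. In this coupling the runs share the first rollout. Afterwards, the $j$th visit to $s$ uses the same exploration draws in all runs, and the $j$th use of $(s,a)$ leads to the same successor. The ordinary strong law, applied to these finitely many shared sequences, gives \eqref{eq:counts} with $o(t)$ uniform in $N$. Lemma \ref{lem:post} then holds uniformly in $N$, and the proof of Theorem \ref{thm:main} is unchanged.

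\end{document}
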